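# On the convergence of the steepest-descent/log-barrier method

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the steepest-descent/log-barrier method, every step is a positive multiple of the negative gradient of the barrier function. Because the barrier Hessian is ill conditioned, the usual analysis gives a step count that grows like a power of $1/\epsilon$, where $\epsilon$ is the required accuracy. We show that a different choice of step lengths removes this loss.

Near a solution of a nonlinear program that satisfies nondegeneracy, strict complementarity, and second-order sufficient conditions, step lengths computed from the eigenvalues of two matrices at the solution give overall superlinear convergence. If only bounds on the problem data are known, a schedule fixed in advance needs $O(\log^2(1/\epsilon))$ steps. This order is optimal for fixed schedules with bounded iterates when the barrier parameter starts at $\epsilon^{1/2}$ and never exceeds that value.

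For a linear objective on a compact convex set with a self-concordant barrier, no regularity of the solution is needed. A problem-independent list of trial steps, each accepted only if it reduces the barrier function, gives a bound polynomial in $\log(1/\epsilon)$, of degree at most linear in the dimension. With problem-dependent constants, the degree is two for linear programs and three for strictly complementary semidefinite programs.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ have Lipschitz continuous second derivatives. With the problem

$$\min f(x)\quad\text{subject to}\quad c(x)\ge 0 \tag{1}$$

we associate the barrier function

$$P(x;\mu)=f(x)-\mu\sum_{i=1}^m\log c_i(x). \tag{2}$$

This paper concerns the simplest iteration that can be built from (2),

$$x^+=x-\alpha P_x(x;\mu),\qquad \alpha>0,\quad \mu>0. \tag{3}$$

It solves no linear system and stores no multipliers, matrices, or earlier directions. The only freedom lies in the scalars $\alpha$ and $\mu$, and all iterates must be strictly feasible.

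Near a regular solution, the Hessian $P_{xx}$ typically has some eigenvalues of order $1/\mu$ and others of order $1$. A stable constant step then has length $O(\mu)$, so halving the error takes of the order of $1/\mu$ steps. Wright [16] showed that this ill conditioning does little harm to Newton's method: with a linear objective and suitably related step lengths and barrier parameters, Newton directions alone give overall superlinear convergence. He notes that the SUMT software also allowed steepest descent as the inner method. We ask how much of his conclusion survives with that choice.

In Sect. 4, we analyze steepest descent on a convex function whose Hessian is within a constant factor of a matrix with $r$ widely separated eigenvalues. With nested step lengths, the cost depends only logarithmically on each of the $r-1$ gaps (Theorem 1).

In Sect. 5, we show that (3) can converge superlinearly under the assumptions of [16], even for a nonlinear objective (Theorem 2). A few very short steps turn the gradient into a direction along which one long step follows the path of minimizers. The step lengths depend on the eigenvalues of two matrices at the solution.

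In Sect. 6, we allow the step lengths to depend only on bounds. A constant-factor gain in accuracy then costs $O(\log(1/\mu))$ steps (Theorem 3). On a family of problems in three variables, no schedule fixed in advance does better if it keeps the iterates bounded and the barrier parameter at most $\mu$ (Theorem 4).

In Sect. 7, we treat self-concordant barriers on compact sets. There we assume nothing about the solution and use no spectral information (Theorem 5). Section 2 reviews earlier work, and Sect. 3 contains the local assumptions and a basic estimate.

Throughout, $\|\cdot\|$ is the Euclidean norm and $\|w\|_A=(w^TAw)^{1/2}$. Constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ do not depend on $\mu$, $\epsilon$, or the iteration index.

## 2. Motivation

The eigenvalue structure of barrier and penalty Hessians was described by Murray [12], and the usual response has been to change the search direction. Luenberger [10] proposed restarted conjugate gradients for penalty functions. Vladu [15] obtains polynomial complexity from gradients of a strongly self-concordant barrier by maintaining an $n\times n$ preconditioner. Gradient *information* is thus known to be sufficient. Our question is whether gradient *directions* are.

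The bounds known to us for (3) are powers of $1/\epsilon$. Hinder and Ye [7] give a bound of order $\mu^{-3}$ for adaptive step lengths, in a global nonconvex setting without nondegeneracy. The bounds of Usmanova et al. [14] are polynomial in $1/\epsilon$ even for strongly convex problems. For general smooth strongly convex functions, the schedules of Altschuler and Parrilo [1] lower the exponent of the condition number, but the dependence remains a power.

The idea of alternating many short steps with a long one is not new. The nested schedules of Sect. 4 appear in the telescopic integrators of Gear and Kevrekidis [6] and in the method of Kelner et al. [8], which is the closest earlier work. The latter authors obtain logarithmic dependence on the gaps for objectives that are sums of functions of orthogonal groups of variables. Barrier functions do not separate in this way, and Theorem 1 replaces separability by a two-sided bound on the Hessian. Davis, Drusvyatskiy, and Jiang [3] use short and long steps to obtain nearly linear convergence for a fixed smooth function with fourth-order growth.

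We borrow two other devices. Steps equal to the reciprocals of the eigenvalues minimize a quadratic exactly (see Fletcher [5]), and the ordering of trial schedules in Sect. 7 follows Levin's universal search [9]. We know of no earlier superlinear or polylogarithmic bound for (3) as $\mu\downarrow0$, and of no lower bound like Theorem 4.

## 3. Assumptions

In Sects. 3, 5, and 6, $x^*$ is a Karush–Kuhn–Tucker point of (1) with multipliers $\lambda^*$ and active constraints $i=1,\dots,q$, where $q\ge1$. Put $a_i=\nabla c_i(x^*)$. Let $V_1$ be the span of these vectors and $V_2=V_1^\perp$, with orthogonal projections $\Pi_1,\Pi_2$. We write $w_j=\Pi_jw$.

As in [16], we assume that:

- the $a_i$ are linearly independent (nondegeneracy);
- $\lambda_i^*>0$ for $i\le q$ (strict complementarity);
- the Hessian of the Lagrangian $f-(\lambda^*)^Tc$ at $x^*$ is positive definite on $V_2$ (second-order sufficiency).

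Let $H$ be that reduced Hessian, regarded as an operator on $V_2$. Let

$$G=\sum_{i=1}^q(\lambda_i^*)^2a_ia_i^T,$$

which is positive definite on $V_1$.

The equations $\nabla f=\sum_i\lambda_i\nabla c_i$ and $\lambda_ic_i=\mu$ have a Lipschitz Jacobian that is nonsingular at $(x^*,\lambda^*)$; see [4] and [16, Sect. 3]. By the implicit function theorem, they define a path of stationary points $x(\mu)$ of (2) with a Lipschitz derivative. In particular,

$$x(\mu)=x^*+\mu\dot x+O(\mu^2),\qquad \mu/c_i(x(\mu))=\lambda_i^*+O(\mu). \tag{4}$$

Here $\dot x\ne0$, because $a_i^T\dot x=1/\lambda_i^*$.

We measure the distance to the path by

$$\rho(x,\mu)=\left(\frac{\|w_1\|^2}{\mu^2}+\frac{\|w_2\|^2}{\mu}\right)^{1/2},\qquad w=x-x(\mu).$$

Equivalently, $\rho=\mu^{-1/2}\|w\|_{A_\mu}$, where $A_\mu=\mu^{-1}\Pi_1+\Pi_2$. The next estimate extends the Hessian analysis of [16] from a ball to an ellipsoid whose tangential width is of order $\mu^{1/2}$.

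**Lemma 1.** *If $\mu$ and $\rho=\rho(x,\mu)$ are sufficiently small, then $x$ is strictly feasible and*

$$A_\mu^{-1/2}P_{xx}(x;\mu)A_\mu^{-1/2}=G\oplus H+O(\rho+\mu^{1/2}). \tag{5}$$

*Proof.* We have $\|w_1\|\le\rho\mu$ and $\|w\|\le\rho\mu^{1/2}$. For $i\le q$, (4) gives

$$c_i(x)=c_i(x(\mu))+a_i^Tw_1+O(\mu\|w\|+\|w\|^2)=\frac{\mu}{\lambda_i^*}\bigl(1+O(\rho+\mu)\bigr).$$

The other constraints are bounded away from zero, so $x$ is strictly feasible.

Since $\nabla c_i(x)=a_i+O(\mu+\rho\mu^{1/2})$, we also have

$$A_\mu^{-1/2}\nabla c_i(x)=\mu^{1/2}\bigl(a_i+O(\rho+\mu^{1/2})\bigr).$$

The terms $\mu c_i^{-2}\nabla c_i\nabla c_i^T$ of $P_{xx}$ with $i\le q$ therefore contribute $G\oplus0$ to (5), up to the stated error. The remaining terms sum to the Hessian of the Lagrangian at $x^*$ plus $O(\rho+\mu)$. They contribute $0\oplus H$, up to the same error. ∎

## 4. Steepest descent with nested step lengths

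Let $\phi$ be convex and twice continuously differentiable on an open convex set $\mathcal O$, and let $\mathcal S\subset\mathcal O$ be a nonempty compact sublevel set. Let $\mathbb R^n=V_1\oplus\dots\oplus V_r$ be an orthogonal decomposition, with zero summands allowed. Put $A=\sum_jL_j\Pi_j$, where $L_1\ge\dots\ge L_r>0$. We assume only that

$$K^{-1}A\preceq\nabla^2\phi(x)\preceq KA\qquad\text{for }x\in\mathcal S. \tag{6}$$

A step from a point of $\mathcal S$ is a *descent step* if it ends in $\mathcal O$ and strictly reduces $\phi$.

Let $\hat x$ be the minimizer of $\phi$. Set $y=A^{1/2}(x-\hat x)$ and $\psi(y)=\phi(x)$, and identify $\mathcal S$ with its image. The eigenvalues of $\nabla^2\psi$ lie in $[K^{-1},K]$ on $\mathcal S$, and a steepest-descent step for $\phi$ becomes

$$y^+=y-\alpha A\nabla\psi(y).$$

We follow the iteration in coordinates defined by partial minimization. These are used only in the analysis. For $y\in\mathcal S$, let $\pi_j(y)\in\mathcal S$ minimize $\psi$ on $y+V_1+\dots+V_j$, so that $\pi_0(y)=y$ and $\pi_r(y)=0$. Define

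$$d_j=\Pi_j(y-\pi_j(y)),\qquad D_j=\|d_j\|,\qquad Y_j=\sum_{i=1}^r\min(L_i,L_j)D_i.$$

Note that $Y_1\ge Y_2\ge\cdots$.

To define the matrix $S_j$, average $\nabla^2\psi$ over the segment from $\pi_j(y)$ to $\pi_{j-1}(y)$, restrict the result to $V_1+\dots+V_j$, and take its Schur complement on $V_j$. The eigenvalues of $S_j$ lie in $[K^{-1},K]$.

**Lemma 2.** *There is a constant $C$, depending only on $K$ and $r$, such that the following hold for $y\in\mathcal S$.*

*(a) $C^{-1}\|y\|\le\sum_iD_i\le C\|y\|$ and $\|A\nabla\psi(y)\|\le CY_1$.*

*(b) If $y^+\in\mathcal S$, then $\|d_j^+-d_j\|\le C\alpha Y_j$ and*

$$\|d_j^+-(I-\alpha L_jS_j)d_j\|\le C\alpha\Bigl(L_j\sum_{i<j}D_i+Y_{j+1}\Bigr),$$

*where the last term is omitted for $j=r$.*

*(c) If the step of length $\alpha=\gamma/L_j$ is not a descent step, then*

$$L_jD_j\le C\Bigl(\gamma^{1/2}Y_1+L_j\sum_{i<j}D_i\Bigr).$$

*Proof.* Write $\nabla_j=\Pi_j\nabla$. Suppose that $\nabla_i\psi$ vanishes at both $p,p'\in\mathcal S$ for every $i\le j$. The inner product of $p-p'$ with $\nabla\psi(p)-\nabla\psi(p')$ is at least $K^{-1}\|p-p'\|^2$, and it involves only the components with $i>j$. Hence

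$$\|p-p'\|\le K^2\Bigl\|\sum_{i>j}\Pi_i(p-p')\Bigr\|. \tag{7}$$

It follows that $\|\pi_j(y)\|\le K^2\|y\|$ and, using (7) with $j-1$ in place of $j$, that $\|\pi_{j-1}(y)-\pi_j(y)\|\le K^2D_j$. Therefore

$$\|y-\pi_j(y)\|\le K^2\sum_{i\le j}D_i,\qquad L_j\|\nabla_j\psi(y)\|\le K^3Y_j. \tag{8}$$

These estimates prove (a).

By the definition of $S_j$, we have $\nabla_j\psi(\pi_{j-1}(y))=S_jd_j$. Thus

$$\|\nabla_j\psi(y)-S_jd_j\|\le K^3\sum_{i<j}D_i. \tag{9}$$

Moreover,

$$d_j^+=d_j-\alpha L_j\nabla_j\psi(y)-\Pi_j\bigl(\pi_j(y^+)-\pi_j(y)\bigr).$$

By (7) and (8), the last term has norm at most $C\alpha Y_{j+1}$, and it vanishes for $j=r$. Together with (8) and (9), this proves (b).

For (c), suppose that $\alpha K\|A\nabla\psi\|^2<\nabla\psi^TA\nabla\psi$. By Taylor's theorem, $\psi$ is strictly below $\psi(y)$ along the step for as long as the step remains in $\mathcal S$. The step therefore cannot leave $\mathcal S$, and it is a descent step. For any other step,

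$$L_j\|\nabla_j\psi\|^2\le\alpha K\|A\nabla\psi\|^2.$$

Now (a) and (9) give (c). ∎

A *word* is a finite list of step lengths. Given $\alpha_1,\dots,\alpha_r$ and positive integers $N_1,\dots,N_r$, let $W_0$ be the empty word and define by concatenation

$$W_j=(W_{j-1}\,\alpha_j)^{N_j}\,W_{j-1}. \tag{10}$$

The word $W_r$ has $\prod_j(N_j+1)-1$ entries.

In a *run* of a word, each entry in turn produces a trial point. We may move to that point if it lies in $\mathcal S$, and we may stay where we are if the step is not a descent step. At least one option is always available. This convention lets us treat the methods with and without rejection together.

**Theorem 1.** *Given $K$ and $r$, there are integer powers of two $\gamma_1,\dots,\gamma_r\le1$ and constants $B\ge1$ and $\bar\Gamma$ with the following property. Assume (6), choose $L_{r+1}>0$, and suppose that for $j=1,\dots,r$,*

$$\Gamma_j:=\frac{L_j}{L_{j+1}}\ge\bar\Gamma,\qquad \alpha_j=\frac{\gamma_j}{L_j},\qquad B\log\Gamma_j\le N_j\le\Gamma_j^{1/2}.$$

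*Then, in any run of $W_r$ from $x^0\in\mathcal S$, every trial point satisfies $\|x-\hat x\|_A\le B\|x^0-\hat x\|_A$, and the final point satisfies*

$$\|\nabla\phi(x)\|_A\le BL_{r+1}\|x^0-\hat x\|_A. \tag{11}$$

*The choice $N_j=\lceil B\log\Gamma_j\rceil$ is always permitted.*

*Proof.* Define $Y_{r+1}$ by the same formula as the other $Y_j$. We prove by induction on $j$ that there is a constant $B_j$ such that, in any run of $W_j$ starting with $Y_{j+1}=Y^0$:

(i) every iterate has $Y_{j+1}\le B_jY^0$;

(ii) every trial step has $\|y^+-y\|\le B_jY^0/L_{j+1}$;

(iii) the final point has $Y_1\le B_jY^0$.

For $j=r$, these statements and Lemma 2(a) give the theorem, because $\|\nabla\phi\|_A=\|A\nabla\psi\|$. For $j=0$, they hold with $B_0=1$.

Let $T_j$ be the sum of the entries of $W_j$. Then $T_j=N_j\alpha_j+(N_j+1)T_{j-1}$, and induction gives $L_{j+1}T_j\le3\bar\Gamma^{-1/2}$ whenever $\bar\Gamma\ge9$.

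Assume (i)–(iii) for $j-1$. Below, $C$ denotes constants depending only on $K$, $r$, and $B_{j-1}$, and $o(1)$ denotes quantities that tend uniformly to zero as $\bar\Gamma\to\infty$. Put

$$U=L_j\sum_{i<j}D_i,\qquad X=L_jD_j,\qquad R=\sum_{i>j}L_iD_i,$$

so that

$$Y_j=U+X+R,\qquad Y_{j+1}=(U+X)/\Gamma_j+R. \tag{12}$$

Consider one round $W_{j-1}\alpha_j$, and let $U,X,R$ and $Y=Y_j$ denote the values at its start. By (i) and Lemma 2(b), each $D_i$ with $i\ge j$ changes during $W_{j-1}$ by at most $CT_{j-1}Y=o(1)Y/L_j$. Using (iii) as well, we find that the values after $W_{j-1}$, marked by primes, satisfy

$$Y_1'\le CY,\quad U'=o(1)Y,\quad X'\le X+o(1)Y,\quad R'\le R+o(1)Y/\Gamma_j. \tag{13}$$

The last inequality also holds throughout $W_{j-1}$.

Let $\gamma_j\le1/K$. If the step $\alpha_j$ is taken, Lemma 2(b) gives

$$
\begin{aligned}
U^+&\le(C\gamma_j+o(1))Y,\\
X^+&\le(1-\gamma_j/K)X+C\gamma_jR+o(1)Y,\\
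R^+&\le R+CY/\Gamma_j.
\end{aligned}
$$

If it is not taken, the first and third bounds still hold, and Lemma 2(c) gives $X^+\le(C\gamma_j^{1/2}+o(1))Y$.

Fix $\gamma_j$ so that $C\gamma_j^{1/2}\le1/8$, and put $\vartheta=\gamma_j/(2K)$ and $Z=\max(U,X)$. Since $Y\le2Z+R$, in both cases we obtain, for large $\bar\Gamma$,

$$Z^+\le(1-\vartheta)Z+R,\qquad R^+\le R+C(Z+R)/\Gamma_j. \tag{14}$$

Take $C\ge1$ in (14) and define $\Phi=R+CZ/(\vartheta\Gamma_j)$. Then

$$Y_{j+1}\le\Phi\le\frac C\vartheta Y_{j+1},\qquad \Phi^+\le\Bigl(1+\frac{2C}{\vartheta\Gamma_j}\Bigr)\Phi.$$

There are at most $\Gamma_j^{1/2}$ rounds, so for large $\bar\Gamma$ the quantity $\Phi$ at most doubles in total. With $C'=2C/\vartheta$, it follows that before and after every round

$$R\le C'Y^0,\qquad Y_j\le C'\Gamma_jY^0.$$

These bounds, together with (12), (13), and the induction hypothesis, give (i) and (ii).

Finally, let $B\ge1/\vartheta$. Since $Z\le\Gamma_jY^0$ initially, (14) shows that after $N_j$ rounds

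$$Z\le(1-\vartheta)^{N_j}\Gamma_jY^0+C'Y^0/\vartheta\le(1+C'/\vartheta)Y^0.$$

Thus $Y_j$ is at most a constant times $Y^0$, and the last copy of $W_{j-1}$ gives (iii).

The constants are chosen in the order $\gamma_1,B_1,\dots,\gamma_r,B_r,B,\bar\Gamma$. We also take $\bar\Gamma$ so large that $B\log\Gamma+1\le\Gamma^{1/2}$ for all $\Gamma\ge\bar\Gamma$. ∎

Under the assumptions of Sect. 3, these results apply to $\phi=P(\cdot;\mu)$ with $r=2$ and $A=A_\mu$. By Lemma 1, there are constants $K$ and $\bar\rho$ such that, for all small $\mu$, the bounds in (6) hold on $\mathcal O=\{x:\rho(x,\mu)<\bar\rho\}$. We take

$$\mathcal S=\{x\in\mathcal O:P(x;\mu)\le P(x(\mu);\mu)+\mu\bar\rho^2/(8K)\}. \tag{15}$$

This set lies in $\{\rho\le\bar\rho/2\}$, so it is compact, and it contains $\{\rho\le\bar\rho/(2K)\}$.

## 5. Superlinear convergence when the limiting eigenvalues are known

Let $\ell_1,\dots,\ell_p$ be the distinct eigenvalues of $G$, and let $\eta_1,\dots,\eta_s$ be those of $H$. Let $\omega$ be the polynomial of degree less than $p$ that interpolates $t^{-2}$ at the $\ell_i$. For sufficiently small $\beta>0$, the polynomial

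$$\chi(t)=\prod_{i=1}^p(1-t/\ell_i)+\beta t\,\omega(t)$$

has $p$ positive roots $\tilde\ell_i$. Fix such a $\beta$. Then

$$\chi(t)=\prod_{i=1}^p(1-t/\tilde\ell_i),\qquad G\chi(G)=\beta I\ \text{ on }V_1. \tag{16}$$

Choose $\sigma\in(1,3/2)$, and put $\kappa=3/(2\sigma)-1\in(0,1/2)$ and $J=\lceil1/\kappa\rceil$. One outer iteration passes from $\mu$ to $\mu_+=\mu^\sigma$ as follows.

**Procedure Advance.**

1. With barrier parameter $\mu'=\mu-\mu^{3/2}$, take steps (3) of lengths $\mu/\tilde\ell_1,\dots,\mu/\tilde\ell_p$.
2. With the same parameter, take one step of length $(\mu-\mu_+)/(\beta\mu^{1/2})$.
3. With barrier parameter $\mu_+$, take the steps of the word
$$\bigl(W\,\eta_1^{-1}\,W\cdots\eta_s^{-1}\,W\bigr)^J,\qquad\text{where } W=(\mu_+/\ell_1,\dots,\mu_+/\ell_p)^J.$$

The number of steps does not depend on $\mu$, and for small $\mu$ the barrier parameter never increases.

**Theorem 2.** *Suppose that the assumptions of Sect. 3 hold, that $\mu_0$ is sufficiently small, and that $\rho(x_0,\mu_0)\le\mu_0$. Then repeated use of Procedure Advance produces only strictly feasible iterates. The outer iterates satisfy*

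$$\mu_{k+1}=\mu_k^\sigma,\qquad\rho(x_k,\mu_k)\le\mu_k,\qquad\|x_k-x^*\|=\Theta(\mu_k).$$

*Hence they converge with Q-order $\sigma$, and accuracy $\epsilon$ is reached in $O(\log\log(1/\epsilon))$ gradient evaluations.*

*Proof.* Suppose that $\rho(x,\mu)\le\mu$, and put $w=x-x(\mu')$. By (4),

$$w_1=\mu^{3/2}\dot x_1+O(\mu^2),\qquad w=O(\mu^{3/2}).$$

Any point with $w=O(\mu^{3/2})$ has $\rho(x,\mu')=O(\mu^{1/2})$ and is therefore strictly feasible. Integrating (5) along the segment from $x(\mu')$ to such a point gives

$$P_x(x;\mu')=\mu^{-1}Gw_1+O(\mu). \tag{17}$$

A step of length $\mu/\tilde\ell_i$ thus multiplies $w_1$ by $I-G/\tilde\ell_i$ and leaves $w_2$ unchanged, in both cases up to $O(\mu^2)$. After Step 1 we still have $w=O(\mu^{3/2})$, and (16) and (17) give

$$P_x(x;\mu')=\beta\mu^{1/2}\dot x_1+O(\mu).$$

Step 2 therefore moves $x$ by $-(\mu-\mu_+)\dot x_1+O(\mu^{3/2})$. By (4), the new point differs from $x(\mu_+)$ by $O(\mu^{3/2})$ in $V_1$ and by $O(\mu)$ in $V_2$. Hence

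$$\rho(x,\mu_+)=O(\mu^{3/2-\sigma}+\mu^{1-\sigma/2})=O(\mu_+^\kappa),$$

and the point is strictly feasible by Lemma 1.

For Step 3 we use Lemma 2 with $L_1=1/\mu_+$ and $L_2=1$. Let $E$ be the value of $D_1+D_2$ at the start of one copy of $W\eta_1^{-1}W\cdots\eta_s^{-1}W$. As long as $\rho=O(\mu_+^\kappa)$, Lemma 1 gives

$$S_1=G+O(\mu_+^\kappa),\qquad S_2=H+O(\mu_+^\kappa).$$

A step of length $\mu_+/\ell_i$ changes $y$ by $O(E)$ and yields

$$d_1^+=(I-G/\ell_i)d_1+O(\mu_+^\kappa D_1+\mu_+E),\qquad d_2^+=d_2+O(\mu_+E).$$

Since $\prod_i(I-G/\ell_i)=0$ and $J\kappa\ge1$, the word $W$ leaves $D_1=O(\mu_+E)$ and changes $d_2$ by $O(\mu_+E)$. At that moment $Y_1=O(E)$. The next step, of length $1/\eta_j$, therefore also changes $y$ by $O(E)$, and it yields

$$d_2^+=(I-H/\eta_j)d_2+O(\mu_+^\kappa E).$$

The number of steps is bounded, so by induction all iterates have $\rho=O(\mu_+^\kappa)$ and lie in $\mathcal S$. This justifies the estimates just used. Because $\prod_j(I-H/\eta_j)=0$, each copy multiplies $D_1+D_2$ by $O(\mu_+^\kappa)$. After $J$ copies,

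$$\rho(x,\mu_+)=O(\mu_+^{1+\kappa})\le\mu_+.$$

All constants are independent of $\mu$, so the argument can be repeated. The estimate of $\|x_k-x^*\|$ follows from (4) and $\dot x\ne0$. ∎

Step 2 plays the part of the shortened Newton step in [16]. It is not a descent step for $P(\cdot;\mu')$, so a conventional line search would not select it.

## 6. Step lengths that depend only on bounds

Procedure Advance is tuned to one problem. We now look for a schedule that serves all problems satisfying given bounds.

**Theorem 3.** *Suppose that the assumptions of Sect. 3 hold. There are positive constants $\gamma_1,\gamma_2,B,N_2,\rho_0,\bar\mu$ and $\theta\in(0,1)$ with the following property. Let $\mu_0\le\bar\mu$, $\rho(x_0,\mu_0)\le\rho_0$, and $\mu_k=\theta^k\mu_0$. Obtain $x_{k+1}$ from $x_k$ by taking all steps of $W_2$ for $P(\cdot;\mu_k)$, with*

$$\alpha_1=\gamma_1\mu_k,\qquad\alpha_2=\gamma_2,\qquad N_1=\lceil B\log(1/\mu_k)\rceil.$$

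*Then all iterates are strictly feasible, and*

$$\rho(x_k,\mu_k)\le\rho_0,\qquad |f(x_k)-f(x^*)|+\|x_k-x^*\|^2=O(\mu_k).$$

*For $\epsilon\le\mu_0/2$, the number of steps needed to reach $\mu_k\le\epsilon$ is*

$$O\bigl(\log(1/\epsilon)\log(\mu_0/\epsilon)\bigr). \tag{18}$$

*The schedule depends only on the constants $K$ and $\bar\rho$ of (15), a Lipschitz constant for $x(\cdot)$, and the range of $\mu$ on which these are valid.*

*Proof.* Apply Theorem 1 with $\Gamma_1=1/\mu_k$ and $\Gamma_2=\max(\bar\Gamma,4KB)$, and take $\rho_0=\bar\rho/(2KB)$. Consider the run that moves to every trial point lying in $\mathcal S$. All its trial points have $\rho\le B\rho_0$, so they do lie in $\mathcal S$, and no step is omitted.

By (11) and $\|y\|\le K\|\nabla\psi(y)\|$, the final point has $\rho(x_{k+1},\mu_k)\le\rho_0/4$. If $C$ is a Lipschitz constant for $x(\cdot)$, then

$$\rho(x,\theta\mu)\le\frac{\rho(x,\mu)+C(1-\theta)}{\theta}.$$

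Choosing $\theta$ close enough to $1$ completes the induction.

The error estimates follow from (4) and $\nabla f(x^*)\in V_1$. There are $O(\log(\mu_0/\epsilon))$ outer iterations, each with $O(\log(1/\epsilon))$ steps. ∎

We now show that the second logarithm is necessary. For $s,h\in[1/2,1]$, consider the problem

$$\min\ u+\tfrac h2v^2\quad\text{subject to}\quad u+\sqrt s\,\xi\ge0,\quad u-\sqrt s\,\xi\ge0 \tag{19}$$

in the variables $x=(u,\xi,v)$. Here $x^*=0$, $x(\mu)=(2\mu,0,0)$, and $V_2$ is the $v$-axis. The estimates of Sect. 3 hold uniformly in $s$ and $h$, so a single schedule from Theorem 3 serves the whole family.

**Theorem 4.** *For each $\rho_0\in(0,1]$ there is $C_0>0$ with the following property. Let $\hat\mu\le1/16$ and $0<\epsilon\le\rho_0^2\hat\mu/16$. Let $\alpha_k>0$ and $\mu_k\in(0,\hat\mu]$, $0\le k<N$, be given. Suppose that, for every problem (19) and every $x_0$ with $\rho(x_0,\hat\mu)\le\rho_0$, the iterates of (3) are strictly feasible, have norm at most $1$, and satisfy $f(x_N)\le\epsilon$. Then*

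$$N\ge C_0\log\frac1{\hat\mu}\,\log\frac{\rho_0^2\hat\mu}{4\epsilon}.$$

*Proof.* In this proof, $C$ denotes constants depending at most on $\rho_0$. The iteration is

$$u^+=(1+T)u-\alpha,\qquad\xi^+=(1-sT)\xi,\qquad v^+=(1-\alpha h)v,$$

where $T=2\alpha\mu/(u^2-s\xi^2)$. Let $\bar u_k\in(0,1]$ be the sequence obtained from $u_0=2\hat\mu$ and $\xi_0=0$. Put

$$t_k=\frac{2\alpha_k\mu_k}{\bar u_k^2},\qquad g_k=\frac{(1+t_k)\bar u_k}{\bar u_{k+1}}\ge1.$$

These numbers do not depend on $s$ or $h$.

We use the elementary inequality

$$\int_{1/2}^1\log\frac{1+t}{|1-st|}\,ds\le C\min(t,1)\qquad(t>0). \tag{20}$$

To verify it, note that the integrand is at most $3t$ when $t\le1/2$, and at most $\log(3/|s-1/t|)$ otherwise.

*The steps must be long in total.* Starting with $v_0=\rho_0\hat\mu^{1/2}$ gives $\prod_k(1-\alpha_kh)^2\le4\epsilon/(\rho_0^2\hat\mu)$ for every $h$. Taking logarithms, integrating in $h$, and using (20), we obtain

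$$\log\frac{\rho_0^2\hat\mu}{4\epsilon}\le C\sum_k\min(\alpha_k,1). \tag{21}$$

*Feasibility limits the total amplification.* We claim that

$$\sum_k\log(1+t_k)\le CN. \tag{22}$$

By (20), we can fix $s$ so that the numbers $b_k=|1-st_k|/(1+t_k)\le1$ satisfy $\prod_kb_k\ge e^{-CN}$. Since $\bar u_N\le\epsilon\le\bar u_0$, we have $\prod_k(1+t_k)\le\prod_kg_k$. It therefore suffices to prove

$$\prod_kg_kb_k^3\le\Lambda^N,\qquad\text{where }\Lambda=2000/\rho_0.$$

Suppose that this fails, and let $k$ be the first index with $\prod_{i<k}g_ib_i^3>\Lambda^k$. Then

$$\prod_{i=l}^{k-1}g_ib_i^3\ge\Lambda^{k-l}\qquad\text{for all }l<k. \tag{23}$$

Put $z_l=\prod_{i=l}^{k-1}(g_ib_i)^{-1}$, so that $z_k=1$. Start the iteration from $(2\hat\mu,\,8\hat\mu z_0/\sqrt s,\,0)$. This point has $\rho\le12/\Lambda\le\rho_0$. Along its trajectory, define

$$R_l=\sqrt s\,\xi_l/\bar u_l,\qquad e_l=u_l/\bar u_l-1,\qquad\delta_l=|e_l|+R_l^2.$$

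Then $R_0=4z_0$, $e_0=0$, and $T_l=t_l/((1+e_l)^2-R_l^2)$. Whenever $\delta_l\le1/10$, we have $|T_l-t_l|\le3t_l\delta_l$, and consequently

$$|e_{l+1}|\le5g_l\delta_l,\qquad |R_{l+1}|=g_lb_l|R_l|(1+\zeta_l),\quad|\zeta_l|\le3\delta_l/b_l. \tag{24}$$

We show by induction that $2z_j\le|R_j|\le8z_j$ for $j\le k$. Let $j<k$, and suppose that these bounds hold up to index $j$ and that (24) holds for $l<j$. By (23),

$$z_l^2\prod_{i=l}^{k-1}g_i\le b_j\Lambda^{l-k}\qquad\text{for }l\le j.$$

Summing the recurrence in (24), we get

$$g_j\delta_j\le\sum_{l\le j}5^{j-l}g_l\cdots g_jR_l^2\le128\,b_j\Lambda^{j-k}. \tag{25}$$

Thus $\delta_j\le1/10$, and (24) also holds for $l=j$. Moreover, $\sum_{l\le j}|\zeta_l|\le384/(\Lambda-1)<1/4$. It follows that $|R_{j+1}|/(4z_{j+1})\in[1/2,2]$, which completes the induction.

At index $k$ we have $|R_k|\ge2$, while (24) and (25) give $|e_k|\le640/\Lambda<1$. Hence $\sqrt s\,|\xi_k|>u_k$, contrary to feasibility. This proves (22).

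*Long steps require amplification.* If $\bar u_k\ge4\hat\mu$, then $\alpha_k\le2(\bar u_k-\bar u_{k+1})$. If $\bar u_k<4\hat\mu$, then both $\min(\alpha_k,1)$ and $\bar u_{k+1}$ are at most

$$m_k=\min\bigl(1,4\hat\mu(1+t_k)\bigr).$$

The total decrease of $\bar u$ over steps of the first kind is therefore at most $2\hat\mu+\sum_km_k$. By convexity of the exponential,

$$m_k\le4\hat\mu+\frac{\log(1+t_k)}{\log(1/(4\hat\mu))}.$$

Using (22), we conclude that

$$\sum_k\min(\alpha_k,1)\le4\hat\mu+3\sum_km_k\le\frac{CN}{\log(1/\hat\mu)}.$$

Together with (21), this proves the theorem. ∎

For $\hat\mu=\mu_0=\epsilon^{1/2}$ and $\epsilon\downarrow0$, both this lower bound and (18) have order $\log^2(1/\epsilon)$. By contrast, (21) shows that steps restricted to the usual stable range $\alpha=O(\mu)$ need at least a constant times $\epsilon^{-1/2}$ iterations for the same task.

## 7. Convex problems without regularity assumptions

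We now minimize $g^Tx$ over a compact convex set $Q\subset\mathbb R^n$ with nonempty interior and diameter $d$. Let $F$ be a $\nu$-self-concordant barrier for $Q$, and put

$$P(x;\mu)=g^Tx+\mu F(x).$$

The eigenvalues of $P_{xx}$ may now have many different orders of magnitude, none of which is known to the algorithm. We therefore try words of the form (10) in a prescribed order. Since only descent steps are accepted, an unsuitable word does no harm.

A *pattern* is a finite nonempty list of quadruples

$$(a_j,e_j,n_j,\iota_j)\in\mathbb Z\times\mathbb Q\times\{1,2,\dots\}\times\{0,1\}.$$

At outer iteration $k$, it specifies the word (10) with

$$\alpha_j=2^{a_j}\mu_k^{e_j},\qquad N_j=n_j(k+1)^{\iota_j}.$$

Give a quadruple the weight $\omega(e_j)(1+|a_j|)^{-2}n_j^{-2}$. Here $\omega:\mathbb Q\to(0,\infty)$ is fixed once and for all so that these weights sum to at most $1/2$. The weight of a pattern is the product of the weights of its quadruples, so the weights of all patterns sum to at most $1$.

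Define the *cost* of a pattern to be the length of its word divided by its weight. The words of cost at most $t$ have total length at most $t$. We can therefore concatenate all the words in order of increasing cost to form a list $\Sigma_k$, in which each word ends at a position no greater than its cost. This list depends only on $k$ and $\mu_k$.

**Algorithm SDB**

Given $x_{-1}\in\operatorname{int}Q$, $\mu_0>0$, $\theta\in(0,1)$, and $\tau>0$, do the following for $k=0,1,2,\dots$

1. Set $\mu_k=\theta^k\mu_0$ and $x=x_{k-1}$.
2. While $\|P_x(x;\mu_k)\|>\tau\mu_k$, take the next entry $\alpha$ of $\Sigma_k$. Replace $x$ by $x-\alpha P_x(x;\mu_k)$ if this point lies in $\operatorname{int}Q$ and has a smaller value of $P(\cdot;\mu_k)$.
3. Set $x_k=x$.

Each trial costs at most one function evaluation and one gradient evaluation.

Put $\phi_k=P(\cdot;\mu_k)/\mu_k$, and choose

$$\Delta\ge\max\Bigl\{\phi_0(x_{-1})-\min\phi_0,\ \frac{\tau d+(1-\theta)\nu}{\theta}\Bigr\}.$$

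Choose $\ell_0\ge1$ so that $\tau$ and all eigenvalues of $\nabla^2F(x_{-1})$ lie in $[e^{-\ell_0},e^{\ell_0}]$. The algorithm uses neither $\Delta$ nor $\ell_0$.

**Theorem 5.** *Let $F$ be a $\nu$-self-concordant barrier for the compact set $Q$. Every outer iteration of Algorithm SDB terminates, and*

$$g^Tx_k-\min_Qg^Tx\le(\nu+\tau d)\mu_k. \tag{26}$$

*(i) Outer iteration $k$ uses at most $C(k+\ell_0)^{5n}$ trials, where $C$ depends only on $n$ and $\Delta$.*

*(ii) Suppose that $\nabla F$ is semialgebraic. Then each eigenvalue of $\nabla^2F(x(\mu))$ is $\Theta(\mu^{-e})$ as $\mu\downarrow0$, for some rational $e\ge0$. If $p$ distinct positive exponents occur, then accuracy $\epsilon$ is reached in $O(\log^{p+1}(1/\epsilon))$ trials. The constant depends on the problem and on the inputs of the algorithm.*

*Proof.* We use the following standard facts [13, Chap. 4]. Let $\|\cdot\|_x$ be the norm defined by $\nabla^2F(x)$, and let $\lambda$ be the Newton decrement of $\phi_k$ at $x$.

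- For $z\in Q$, we have $\nabla F(x)^T(z-x)\le\nu$.
- If $t=\|z-x\|_x<1$, then $z\in\operatorname{int}Q$, the Hessians at $x$ and $z$ agree within the factor $(1-t)^{-2}$, and $\phi_k(z)\le\phi_k(x)+\nabla\phi_k(x)^T(z-x)-t-\log(1-t)$.
- If $\lambda<1$, then $\|x-x(\mu_k)\|_x\le\lambda/(1-\lambda)$.

The stopping test says that $\|\nabla\phi_k(x_k)\|\le\tau$. For $z\in Q$,

$$g^T(x_k-z)/\mu_k=\nabla\phi_k(x_k)^T(x_k-z)+\nabla F(x_k)^T(z-x_k)\le\tau d+\nu,$$

which is (26). By convexity we also have $\phi_k(x_k)-\min\phi_k\le\tau d$. Hence

$$\phi_{k+1}(x_k)-\min\phi_{k+1}\le\tau d+(\theta^{-1}-1)(\tau d+\nu)\le\Delta.$$

Outer iteration $k$ therefore takes place in the compact set $\mathcal S_k=\{\phi_k\le\min\phi_k+\Delta\}$.

On this set, $\nabla^2F$ agrees with $\nabla^2F(x(\mu_k))$ within the factor $K_0=3\cdot2^{40\Delta}$. Indeed, while $\lambda\ge1/4$, a move of local length $1/5$ along the Newton direction reduces $\phi_k$ by more than $1/40$ and changes the Hessian by a factor less than $2$. Once $\lambda<1/4$, the minimizer is within local distance $1/3$.

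To prove (i), let all hidden constants depend only on $n$ and $\Delta$, and put $\ell=k+\ell_0$. Since $x_i\in\mathcal S_i\cap\mathcal S_{i+1}$ for $0\le i<k$, the logarithms of the eigenvalues of $\nabla^2F(x(\mu_k))$ are $O(\ell)$ in absolute value. Round these eigenvalues up to powers of two. The resulting matrix $A$ satisfies (6) on $\mathcal S_k$, with $K=2K_0$ and $r\le n$.

If some ratio $L_j/L_{j+1}$ with $j<r$ is below the constant $\bar\Gamma(K,r)$ of Theorem 1, we merge the two eigenspaces, keep the larger eigenvalue, and replace $K$ by $K\bar\Gamma(K,r)$. After at most $n-1$ mergers, all the ratios are large enough, and $K$ is still bounded in terms of $n$ and $\Delta$.

Every $x\in\mathcal S_k$ satisfies $\|x-x(\mu_k)\|_A\le(2K\Delta)^{1/2}$. Choose

$$L_{r+1}=\min\Bigl\{\frac{L_r}{\bar\Gamma},\ \frac{\tau L_r^{1/2}}{B(2K\Delta)^{1/2}}\Bigr\}. \tag{27}$$

Because $\|\nabla\phi_k\|_A\ge L_r^{1/2}\|\nabla\phi_k\|$, (11) shows that one run of $W_r$ meets the stopping test from *any* point of $\mathcal S_k$.

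A step of length $\alpha$ for $\phi_k$ is a step of length $\alpha/\mu_k$ for $P$. The word $W_r$ is thus given by a pattern with $e_j=-1$, $\iota_j=0$, $|a_j|=O(\ell)$, and $n_j=O(\ell)$. Its length is $O(\ell^n)$ and the reciprocal of its weight is $O(\ell^{4n})$. Its cost is therefore $O(\ell^{5n})$, which proves termination and (i).

In (ii), the ordered eigenvalues of $\nabla^2F(x(\mu))$ are positive semialgebraic functions of $\mu$. They have Puiseux expansions at $0$ [2, Chap. 3], so each is $\Theta(\mu^{-e})$ with $e$ rational. They are also at least $d^{-2}$, because the local unit ball lies in $Q$. Hence $e\ge0$.

Let $e_1>\dots>e_r$ be the distinct exponents, and let $V_j$ be the sum of the corresponding eigenspaces at $x(\mu_k)$. For large $k$, (6) holds with $L_j=\mu_k^{-e_j}$ and with $K$ independent of $k$. Take for $L_{r+1}$ a small constant below the right-hand side of (27).

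If $e_j>0$, then $\log\Gamma_j=\Theta(k)$. For a fixed large integer $n_j$, the choice $N_j=n_j(k+1)$ is then permitted for all large $k$. If $e_r=0$, a constant $N_r$ is permitted. Thus one fixed pattern succeeds for all large $k$, and its word has length $O(k^p)$. Summing over $k=O(\log(1/\epsilon))$, and using (i) for the finitely many early iterations, completes the proof. ∎

With $\theta=\nu/(\nu+1)$, $\tau\le1/d$, and $\phi_0(x_{-1})-\min\phi_0\le3$, we can take $\Delta=3$. In each fixed dimension, the total number of trials is then polynomial in $\nu$, $\ell_0$, and $\log(\mu_0/\epsilon)$, uniformly over all barriers.

**Corollary 1.** *Let $S(x)$ be an affine symmetric matrix function of order $\nu$ that is positive definite at some point. Suppose that $Q=\{x:S(x)\succeq0\}$ is compact, and let $F=-\log\det S$. With problem-dependent constants, Algorithm SDB reaches accuracy $\epsilon$ in*

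- *$O(\log^2(1/\epsilon))$ trials if $S$ is diagonal, that is, for every such linear program;*
- *$O(\log^3(1/\epsilon))$ trials if a strictly complementary primal-dual solution exists;*
- *$O(\log^{n+1}(1/\epsilon))$ trials in all cases.*

*Proof.* The last bound holds because $p\le n$. For the other two, we recall a standard estimate of the central path (compare [11]).

Let $(S^*,Z^*)$ be a strictly complementary solution, and let $\Pi_B,\Pi_N$ be the projections onto the ranges of $S^*$ and $Z^*$. For $\mu\le1$, the matrices $S=S(x(\mu))$ and $Z=\mu S^{-1}$ are primal and dual feasible. Both are bounded, since for a fixed $\bar x$ with $S(\bar x)\succ0$,

$$\langle S(\bar x),Z\rangle=\nu\mu+g^T(\bar x-x(\mu)).$$

The identity $\langle S-S^*,Z-Z^*\rangle=0$ gives $\langle S,Z^*\rangle+\langle S^*,Z\rangle=\nu\mu$. A positive semidefinite matrix with two diagonal blocks is bounded above by twice its block diagonal part. Hence

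$$S\preceq C(\Pi_B+\mu\Pi_N),\qquad Z\preceq C(\mu\Pi_B+\Pi_N).$$

It follows that $S$ is within a constant factor of $\Pi_B+\mu\Pi_N$.

Let $M(w)$ be the linear part of $S(\cdot)$ applied to $w$. Then $w^T\nabla^2Fw=\operatorname{tr}(S^{-1}M(w)S^{-1}M(w))$ is within a constant factor of

$$\|M(w)_{BB}\|_F^2+\mu^{-1}\|M(w)_{BN}\|_F^2+\mu^{-2}\|M(w)_{NN}\|_F^2.$$

The three squared norms are fixed quadratic forms in $w$, and their sum is positive definite. By the Courant–Fischer theorem, every eigenvalue is $\Theta(1)$, $\Theta(\mu^{-1})$, or $\Theta(\mu^{-2})$. Thus $p\le2$.

A linear program with an optimal solution always has a strictly complementary one. When $S$ is diagonal, the middle form also vanishes, so $p\le1$. ∎

## 8. Discussion

Under the standard local assumptions, the speed of steepest descent on the barrier function is governed by the information put into the step lengths. Steps in the usual stable range cost a power of $1/\epsilon$. Bounds on the data reduce the cost to $O(\log^2(1/\epsilon))$, and the exact eigenvalues of $G$ and $H$ give the same order, $\log\log(1/\epsilon)$, that is obtained with Newton directions in [16].

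These results have several limits.

- All counts assume exact arithmetic.
- Theorems 2 and 3 are local. Theorem 2 also uses spectral data that would not normally be available in advance, so it is a statement about what the directions can achieve.
- Theorem 4 concerns schedules fixed in advance, and does not cover line searches or rejection tests. It matches Theorem 3 when $\epsilon=\hat\mu^a$ for a fixed $a>1$. We have not proved a lower bound of order $\log^2(1/\epsilon)$ from a fixed initial barrier parameter.
- The enumeration in Algorithm SDB produces very large constants, and the bound of Theorem 5 is not polynomial in $n$.

It would be useful to know whether a simple adaptive rule can replace the enumeration, and whether any rule that uses only the observed function values and gradients can make the exponent in Theorem 5 independent of the dimension.
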